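# Optimal PAC Sample Complexity Bounds for Every Matroid and Beyond

Claude

*Autonomous unpublished manuscript*

**Abstract.** In combinatorial pure exploration, we sample $n$ stochastic arms in order to find a feasible set of nearly maximum total mean. Chen, Gupta and Li (COLT 2016) gave PAC algorithms for the bases of a matroid. They asked for tight bounds under the average-error criterion, and for extensions to paths, matchings, matroid intersections and nonlinear objectives. We answer both questions. On the lower bound side, we show that the principal partition of a matroid determines its minimax sample complexity up to universal constants, under both of their PAC criteria. The proof adapts the per-arm argument of Chen, Li and Qiao for top-$k$ selection to constraints without symmetry. The matching algorithms work for arbitrary families and need only a linear optimization oracle. If feasible sets have size at most $k$, they take $O(n\varepsilon^{-2}\ln(k/\delta))$ and $O(n\varepsilon^{-2}(1+k^{-1}\ln\delta^{-1}))$ samples under the two criteria.

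## 1 INTRODUCTION

Many selection problems ask for a structured set of options whose values can only be measured with noise. Examples are a spanning tree of a network with random delays and an assignment of workers to tasks. Combinatorial pure exploration [CLK+14] models each option as a bandit arm and counts the samples needed to find a good feasible set.

**Definition 1.1 (Best-Set).** We are given a set $E$ of $n$ arms and a family $\mathcal F\subseteq 2^E$ of feasible sets. Each arm $a$ yields independent $1$-sub-Gaussian rewards with an unknown mean $\mu_a\in\mathbb R$. An algorithm samples one arm at a time and then outputs a feasible set. We write $\mu(S)=\sum_{a\in S}\mu_a$, and likewise for other vectors. We assume that every arm lies in some but not all feasible sets, since other arms can be ignored.

**Definition 1.2 (PAC criteria).** A feasible set $S$ is *$\varepsilon$-optimal* if $\mu(S')-\mu(S)\le\varepsilon|S\triangle S'|$ for all $S'\in\mathcal F$. It is *$R$-good* if $\mu(S')-\mu(S)\le R$ for all $S'\in\mathcal F$.

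For the bases of a rank-$k$ matroid, these are the two criteria of [CGL16]. The first is their $2\varepsilon$-optimality. The second, with $R=\varepsilon k$, is their average-$\varepsilon$-optimality.

**Definition 1.3 (Sample complexity).** An algorithm is *$\delta$-correct* if its output meets the criterion with probability at least $1-\delta$ on every instance. For a fixed family, $Q^{\mathsf{opt}}(\varepsilon,\delta)$ and $Q^{\mathsf{good}}(R,\delta)$ denote the infimum, over $\delta$-correct algorithms, of the worst-case expected number of samples. Throughout, $\delta\le1/4$ and $\varepsilon\le1/12$.

Chen, Gupta and Li [CGL16] proved the upper bounds in Table 1 and left two questions.

1. What are the tight bounds for average-$\varepsilon$-optimality over the whole range of parameters? Their bound is tight only when $k$ is not close to $n$ and $\delta$ is not very small.
2. Do the results extend to paths, matchings and matroid intersections, to approximate optimization oracles, and to nonlinear objectives? Exact identification for general families was later treated in [CGL+17]. We address the PAC results, whose proofs rely on a pruning step specific to matroids.

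In addition, the PAC lower bounds that they use come from uniform matroids, and do not determine the cost of any other given matroid.

Our starting point is the work of Chen, Li and Qiao [CLQ17] on top-$k$ selection. They replace the factor $\ln k$ by a separate logarithm for each arm. Their lower bound embeds a symmetric Best-1-Arm problem around that arm, and their algorithm takes a union bound only over arms that can be misclassified. We show that both ideas extend to constraints without symmetry.

### 1.1 Our Results

#### 1.1.1 Notations

**Layers and loads.** Let $M$ be a loopless matroid on $E$ with rank function $r$. Its principal partition $G_1,G_2,\ldots$ is defined as follows, where $G_{<j}=\bigcup_{i<j}G_i$. The *layer* $G_j$ is the largest nonempty $W\subseteq E\setminus G_{<j}$ that minimizes
$$\frac{r(G_{<j}\cup W)-r(G_{<j})}{|W|}.$$
Let $\rho_j$ be this minimum. The *load* of $a\in G_j$ is $x_a=\rho_j$. Loads can be computed in polynomial time by submodular minimization. We set
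$$v_a=\min(x_a,1-x_a),\qquad V=\sum_a v_a^{2/3},\qquad U=\sum_a v_a^{1/2}.$$

**Matchoids.** Let $M_1,M_2,\ldots$ be loopless matroids on sets $E_1,E_2,\ldots\subseteq E$, with every arm in at least one and at most $q$ of these sets. The corresponding *$q$-matchoid* consists of all $S$ such that $S\cap E_i$ is independent in $M_i$ for every $i$. Let $z_a$ be the smallest load of $a$ in a matroid containing it.

The common independent sets of $q$ matroids form a $q$-matchoid. The matchings of a graph form a $2$-matchoid, in which an edge $uu'$ has $z_{uu'}=1/\max(\deg u,\deg u')$.

#### 1.1.2 Lower Bound

**Theorem 1.1.** *Let $\mathcal F$ be the set of bases of any matroid without loops or coloops. Then*

1. $Q^{\mathsf{opt}}(\varepsilon,\delta)=\Omega\big(\varepsilon^{-2}\sum_a\ln(nv_a/\delta)\big)$;
2. $Q^{\mathsf{good}}(R,\delta)=\Omega\big(n+R^{-2}(V^3+U^2\ln\delta^{-1})\big)$ *for all $R>0$ and $\delta\le1/128$.*

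**Theorem 1.2.** *For every $q$-matchoid,*
$$Q^{\mathsf{opt}}(\varepsilon,\delta)=\Omega\Big(\varepsilon^{-2}\Big[n\ln\delta^{-1}+\frac1{\ln(2q)}\sum_a\ln(nz_a)\Big]\Big).$$

These bounds hold for Gaussian rewards of unit variance. They also hold for $\pm1$ rewards, provided in Theorem 1.1(2) that $R\le n\min_av_a/512$. For bases, an affine map transfers them to rewards in $[0,1]$, the setting of [CGL16]. Theorem 1.2 uses means of both signs.

#### 1.1.3 Upper Bound

Both algorithms apply to any family. They measure feasible sets by their difference from a reference set $Z\subseteq E$. An *oracle call* maximizes a linear function over $\mathcal F$.

**Theorem 1.3.** *Suppose that we are given $Z$ and numbers $t_a\ge1$ with $\sum_{a\in S\triangle Z}1/t_a\le1$ for all $S\in\mathcal F$. There is a $\delta$-correct algorithm for finding an $\varepsilon$-optimal set that always takes*
$$O\Big(\varepsilon^{-2}\sum_a\ln(t_a/\delta)\Big)$$
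*samples and makes at most $n+1$ oracle calls.*

**Theorem 1.4.** *Suppose that we are given $Z$ and numbers $b_a>0$ with $b(S\triangle Z)\le R$ for all $S\in\mathcal F$. There is a $\delta$-correct algorithm for finding an $R$-good set that always takes $O(T)$ samples and makes $O(n\ln T)$ oracle calls, where*
$$T=\sum_a\Big(2+\frac1{b_a^2}+\frac{\ln\delta^{-1}}{Rb_a}\Big).$$

The next theorem combines the upper and lower bounds.

**Theorem 1.5.**

1. *If all feasible sets have size at most $k$, then*
$$Q^{\mathsf{opt}}(\varepsilon,\delta)=O\big(n\varepsilon^{-2}\ln(k/\delta)\big),\qquad Q^{\mathsf{good}}(\varepsilon k,\delta)=O\big(n\varepsilon^{-2}(1+k^{-1}\ln\delta^{-1})\big).$$
2. *Both bounds of Theorem 1.1 are tight for every matroid.*
3. *For every $q$-matchoid with constant $q$, we have $Q^{\mathsf{opt}}(\varepsilon,\delta)=\Theta(\varepsilon^{-2}\sum_a\ln(nz_a/\delta))$.*
4. *Let $k'=\min(k,n-k)$, $\delta\le1/128$ and $\varepsilon k\le k'/512$. The maximum of $Q^{\mathsf{good}}(\varepsilon k,\delta)$ over rank-$k$ matroids on $n$ arms, even with $\pm1$ rewards, is*
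$$\Theta\left(\frac{nk'(k'+\ln\delta^{-1})}{\varepsilon^2k^2}\right).$$

Part 4 answers the first question. Some restriction on $\varepsilon$ is necessary there, because with $\pm1$ rewards every basis is $2k'$-good. Part 2 gives the answer for each individual matroid.

Part 1 and Remarks 4.1 and 4.2 answer the second question in the PAC setting. For paths and perfect matchings we claim optimality only in the worst case over graphs (Appendix A). All our bounds are worst-case over the means, and we do not treat gap-dependent exact identification.

**Table 1: PAC upper bounds, in units of $\varepsilon^{-2}$, with $L=\ln\delta^{-1}$.**

| Source | Family | $\varepsilon$-optimal | $\varepsilon k$-good |
|---|---|---|---|
| Uniform sampling | sets of size $\le k$ | $n(\ln n+L)$ | $n(\ln(2n/k)+L/k)$ |
| [ZCL14] | all $k$-sets, $k\le n/2$ | | $n(1+L/k)$ |
| [CGL16] | matroid | $n(\ln k+L)$ | $n(1+L/k)+(k+L)(\ln k\ln\ln k+L\ln L)$ |
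| This paper | sets of size $\le k$ | $n(\ln k+L)$ | $n(1+L/k)$ |
| This paper | each matroid (tight) | $\sum_a\ln(nv_a)+nL$ | $n\varepsilon^2+(V^3+U^2L)/k^2$ |

### 1.2 Related Work

**Best-$k$-Arm.** PAC lower bounds for uniform matroids appear in [KTAS12] and [ZCL14]. Instance-wise bounds for exact top-$k$ selection were obtained in [CLQ17] and, independently, in [SJR17]. The gap-entropy conjecture for $k=1$ was recently resolved in [AKL26]; see also [YZZ26].

**Combinatorial pure exploration.** For general families, instance-dependent bounds are known for exact identification [CLK+14, CGL+17, CK19, KJKJ20] and for additive error [CLK+14, BS21]. As noted in [CGL16], the mirror descent algorithm of [ABL14] achieves *expected* average error $\varepsilon$ with $O(n\varepsilon^{-2})$ samples, using convex optimization. Minimax PAC bounds for linear bandits, where a whole action is sampled, are studied in [MXJ26].

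**Techniques.** Loads are Fujishige's lexicographically optimal base [Fuj80], known in graphs as ideal loads [Tho07]. Observation 3.1 resembles a standard estimate for contention resolution [CVZ14]. Distributions with many sensitive hypercube edges also underlie the noisy query lower bounds of [GLX26], whose proofs are different. Retesting a candidate with growing confidence is an old device [FRPU94, GM16]. We add to it the resampling argument of Section 4.4 and the stopping rule of Section 4.6.

## 2 PRELIMINARIES

**Change of distribution.** Let $\tau_a$ be the number of samples of arm $a$, let $\tau=\sum_a\tau_a$, and let $d(\cdot,\cdot)$ be the binary relative entropy. Consider two unit Gaussians with means $m,m'$, or two $\pm1$ variables with means $m,m'\in[-\frac12,\frac12]$. Their Kullback–Leibler divergence is at most $2(m-m')^2$. For such rewards, [KCG16, Lemma 1] gives the following.

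**Lemma 2.1.** *For an almost surely terminating algorithm, mean vectors $\mu,\mu'$, and an event $\mathcal E$ determined by the execution,*
$$2\sum_a(\mu_a-\mu'_a)^2\,\mathrm E_\mu[\tau_a]\ \ge\ d\big(\Pr\nolimits_\mu[\mathcal E],\Pr\nolimits_{\mu'}[\mathcal E]\big).$$

**Binary relative entropy.** We use Pinsker's inequality and a consequence of the variational bound $d(p,p')\ge p\ln u-\ln(1-p'+p'u)$.

**Fact 2.1.** *We have $d(p,p')\ge2(p-p')^2$, and $d(p,p')\ge p\ln u-p'u$ for all $u>0$.*

**Loads.** Let $N_j$ be the matroid obtained from $M$ by contracting $G_{<j}$ and restricting to $G_j$. A set $X$ is *layered* if $X\cap G_j$ is independent in $N_j$ for every $j$. The following classical properties are proved in Appendix B.

**Lemma 2.2.** *Let $M$ be a loopless matroid.*

1. *Each $\rho_j|G_j|$ is a positive integer, so $x_a\ge1/n$. Every $W\subseteq G_j$ has rank at least $\rho_j|W|$ in $N_j$.*
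2. *Layered sets are independent, and $x$ is a convex combination of indicator vectors of bases.*
3. *For every independent $I$ and nonincreasing $\phi\ge0$, we have $\sum_{a\in I}\phi(x_a)\le\sum_ax_a\phi(x_a)$.*
4. *If $M$ has no coloops, its dual has loads $1-x_a$.*

## 3 LOWER BOUND

Fix a $\delta$-correct algorithm with output $B$ and worst-case expected sample count $Q<\infty$.

For bases, let $E^-=\{a:x_a\le1/2\}$. Lemma 2.2(3) gives
$$|B\cap E^-|\le x(E^-).\tag{1}$$
Negating the rewards and complementing the output turns either problem into the same problem for the dual matroid. By Lemma 2.2(4), it therefore suffices to bound the contribution of $E^-$ to each sum in Theorem 1.1.

### 3.1 Planted Instances

Let $\mathcal I$ be a nonempty family closed under taking subsets, and let $\lambda_a>0$. We draw $X\in\mathcal I$ with probability $\pi(X)\propto\prod_{a\in X}\lambda_a$. An arm $a$ is *free* for $X$ if $a\notin X$ and $X+a\in\mathcal I$. Since then $\pi(X+a)=\lambda_a\pi(X)$, every function $f$ satisfies
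$$\sum_X\pi(X)\sum_{a\text{ free}}\lambda_af(X+a,a)=\sum_Y\pi(Y)\sum_{a\in Y}f(Y,a).\tag{2}$$
In particular, $\Pr[a\in X]\le\lambda_a$. Identity (2) replaces the random permutation of [CLQ17].

We call $a\in G_j$ *blocked* if it lies in the closure of $X\cap G_j$ in $N_j$.

**Observation 3.1.** *If $\lambda_a\le\gamma\rho_j$ on $G_j$, then the expected number of blocked arms in $G_j$ is at most $\gamma|G_j|$.*

*Proof.* By Lemma 2.2(1), the closure has at most $|X\cap G_j|/\rho_j$ elements. Moreover, $\mathrm E|X\cap G_j|\le\gamma\rho_j|G_j|$. ∎

Let $\mu^X$ equal $2\varepsilon$ on $X$ and $-2\varepsilon$ elsewhere. We write $\Pr_X$ and $\mathrm E_X$ for this instance. Probabilities without a subscript also average over $X\sim\pi$.

**Lemma 3.1.** *Suppose that $\Pr_X[X\subseteq B]\ge1-\delta$ for all $X\in\mathcal I$. Let $\alpha_a=\Pr[a\text{ is free},\ X\subseteq B,\ a\notin B]$. Then*
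$$32\varepsilon^2Q\ge\sum_a\alpha_a\ln(n\lambda_a/\delta)-n.$$

We also need two routine bounds, proved in Appendix C.

**Lemma 3.2.** *For bases and matchoids, $Q^{\mathsf{opt}}=\Omega(n\varepsilon^{-2}\ln\delta^{-1})$. For bases and Gaussian rewards, $Q^{\mathsf{good}}\ge n/2$.*

We first apply these lemmas, and prove Lemma 3.1 in Section 3.3.

### 3.2 Proofs of Theorems 1.1(1) and 1.2

*Proof of Theorem 1.1(1).* Let $\mathcal I$ consist of the layered subsets of $E^-$. Put $t_a=nx_a\in[1,n]$ and $\lambda_a=\sqrt{t_a}/n$. As in [CLQ17], we can afford this polynomial thinning because the target bound is logarithmic.

Every $\varepsilon$-optimal basis for $\mu^X$ contains $X$. Otherwise, since $X$ is independent, an omitted arm of $X$ could replace an arm outside $X$, with gain $4\varepsilon>2\varepsilon$. Hence Lemma 3.1 applies.

For $a\in E^-$ let $w_a=\ln\min(t_a,\sqrt n)$, and let $W=w(E^-)$. Note that $w_a\ge\frac12\ln t_a$. Observation 3.1 with $\gamma=t_a^{-1/2}$ gives
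$$\sum_{a\in E^-}w_a\Pr[a\text{ blocked}]\le\sum_{a\in E^-}\frac{\ln t_a}{\sqrt{t_a}}\le n.$$
Each arm of $E^-$ has either $x_a<n^{-1/2}$ or $w_a=\frac12\ln n$. Thus (1) gives
$$w(B\cap E^-)\le\tfrac12\ln n\cdot x(E^-)\le\tfrac12\sqrt n\ln n+W/2\le n+W/2.$$
An unblocked arm of $E^-$ is free, so $\alpha_a\ge\frac34-\Pr[a\text{ blocked}]-\Pr[a\in B]$. It follows that $\sum_{a\in E^-}\alpha_aw_a\ge W/4-2n$.

On $E^-$ we have $\ln(n\lambda_a/\delta)\ge w_a/2$, and elsewhere $\alpha_a=0$. Lemma 3.1 therefore yields
$$32\varepsilon^2Q\ge\frac1{16}\sum_{a\in E^-}\ln(nv_a)-2n.$$
Lemma 3.2 absorbs the term $2n$ and supplies the term $n\ln\delta^{-1}$. ∎

*Proof of Theorem 1.2.* Let $\mathcal I$ consist of the sets $X$ for which $X\cap E_i$ is layered in $M_i$ for all $i$. These sets are feasible. Put $t_a=nz_a\ge1$ and $\lambda_a=\sqrt{t_a}/(qn)$.

Since $\mu^X(X)-\mu^X(S)=2\varepsilon|X\triangle S|$, the only $\varepsilon$-optimal set is $X$. Hence Lemma 3.1 applies, and $\alpha_a\ge\frac34\Pr[a\text{ free}]$.

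Consider a layer $G$ of some $M_i$ with load $\rho$, and let $t=n\rho$. On $G$ we have $t_a\le t$ and $\lambda_a\le\rho/(q\sqrt t)$. By Observation 3.1, the expected sum of $\ln t_a$ over the blocked arms of $G$ is at most $|G|\ln t/(q\sqrt t)\le|G|/q$. Over all layers of all the matroids, this totals at most $n$.

An arm that is blocked in no matroid is free. Therefore
$$32\varepsilon^2Q\ge\frac38\Big(\sum_a\ln t_a-n\Big)-n\ln q-n.$$
Together with Lemma 3.2, this gives $\sum_a\ln t_a=O(\varepsilon^2Q\ln(2q))$ and the theorem. ∎

### 3.3 The Embedded Best-1-Arm Problem

On the instance $\mu^X$, the algorithm often singles out a free arm $a$ as the only rejected member of $Y=X+a$. On $\mu^Y$ all arms of $Y$ are identical, and each execution can single out at most one of them. This is the comparison used for symmetric Best-1-Arm instances in [CLQ17].

*Proof of Lemma 3.1.* Let $\mathcal E_{Y,a}$ be the event $Y\setminus B=\{a\}$. For fixed $Y\in\mathcal I$ these events are disjoint, and each implies $Y\not\subseteq B$. Hence
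$$\sum_{a\in Y}\Pr\nolimits_Y[\mathcal E_{Y,a}]\le\delta.\tag{3}$$
Let $a$ be free for $X$. The instances $\mu^X$ and $\mu^{X+a}$ differ only at $a$, by $4\varepsilon$. Lemma 2.1 and Fact 2.1 with $u=n\lambda_a/\delta$ give
$$32\varepsilon^2\,\mathrm E_X[\tau_a]\ge\Pr\nolimits_X[\mathcal E_{X+a,a}]\ln\frac{n\lambda_a}\delta-\frac{n\lambda_a}\delta\Pr\nolimits_{X+a}[\mathcal E_{X+a,a}].$$
Sum over free arms and average over $X$. The left side is at most $32\varepsilon^2Q$. The first term on the right becomes $\sum_a\alpha_a\ln(n\lambda_a/\delta)$. By (2) and (3), the subtracted term is at most $n$. ∎

### 3.4 Proof of Theorem 1.1(2)

For $0<\gamma<1$, inequality (1) and $x_a\le1/2$ imply
$$\sum_{a\in B\cap E^-}x_a^\gamma\le2^{-\gamma}x(E^-)\le\frac12\sum_{a\in E^-}x_a^\gamma.\tag{4}$$
In this subsection, the instance indexed by an independent set $X$ has means $h_a>0$ on $X$ and $0$ elsewhere. The output is then $R$-good exactly when $h(X\setminus B)\le R$.

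**The term $V^3$.** By duality, assume that $V_-=\sum_{a\in E^-}x_a^{2/3}\ge V/2$. Let $\mathcal I$ consist of the layered subsets of $E^-$, and set
$$\lambda_a=x_a/8,\qquad h_a=\beta x_a^{-1/3},\qquad\beta=128R/V_-.$$
Every layer in $E^-$ satisfies $V_-\ge|G_j|\rho_j^{2/3}\ge\rho_j^{-1/3}$, so $h_a\le128R$ on $E^-$.

Let $\mathcal E_{Y,a}$ now be the event that $a\notin B$ and $h((Y-a)\setminus B)\le R$. The sum $\sum_{a\in Y}h_a\mathbf 1[\mathcal E_{Y,a}]$ is at most $h(Y\setminus B)$. It is therefore at most $R$ when the algorithm succeeds on instance $Y$, and at most $129R$ whenever it is nonzero. Its expectation on that instance is thus at most $R+128\delta R\le2R$.

For $a$ free, Lemma 2.1 and Pinsker's inequality give
$$\Pr\nolimits_{X+a}[\mathcal E_{X+a,a}]\ge\Pr\nolimits_X[\mathcal E_{X+a,a}]-h_a\sqrt{\mathrm E_X[\tau_a]}.$$
Multiply by $\pi(X)\lambda_ah_a$, sum, and apply (2):
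$$2R\ge\frac\beta8\sum_{a\in E^-}x_a^{2/3}\Pr[a\text{ free},\,a\notin B,\,h(X\setminus B)\le R]-\frac{\beta^2}8\sum_X\pi(X)\sum_{a\in E^-}x_a^{1/3}\sqrt{\mathrm E_X[\tau_a]}.$$
By Observation 3.1 and (4), the first term is at least $\frac\beta8(1-\frac18-\frac12-\delta)V_-\ge4R$. By Cauchy–Schwarz, the subtracted term is at most $\frac{\beta^2}8\sqrt{V_-Q}$. Rearranging gives $Q\ge2^{-20}V_-^3/R^2$.

**The term $U^2\ln\delta^{-1}$.** By duality, assume that $U_-=\sum_{a\in E^-}\sqrt{x_a}\ge U/2$. Set $h_a=\beta/\sqrt{x_a}$ with $\beta=4R/U_-$. Let $X$ be the intersection of $E^-$ with a random basis whose marginals are $x$.

Run the algorithm on the all-zero instance, independently of $X$, and let $\ell=h(X\setminus B)$. By (4), $\mathrm E[\ell\mid B]\ge\beta U_-/2=2R$. By Lemma 2.2(3), $\ell\le h(X)\le\beta U_-=4R$. Hence $\ell>R$ with probability at least $1/3$.

On instance $X$, the event $\ell>R$ has probability at most $\delta$. For each fixed $X$, Lemma 2.1 and Fact 2.1 with $u=1/\delta$ give
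$$2\sum_{a\in X}h_a^2\,\mathrm E_0[\tau_a]\ge\Pr\nolimits_0[h(X\setminus B)>R]\ln\delta^{-1}-1.$$
Averaging over $X$ yields $2\beta^2Q\ge\frac13\ln\delta^{-1}-1\ge\frac18\ln\delta^{-1}$, as required.

**The term $n$ and bounded rewards.** For Gaussian rewards, Lemma 3.2 gives $Q\ge n/2$. Now let $v=\min_av_a$ and $R\le nv/512$. Since $V\ge nv^{2/3}$ and $U\ge nv^{1/2}$, all means used above are at most $256R/(nv)\le1/2$. Both arguments therefore apply to $\pm1$ rewards. In this range $V^3/R^2\ge n$, so the term $n$ follows as well. ∎

## 4 UPPER BOUND

### 4.1 Building Blocks

**Removing the reference set.** Replace every feasible $S$ by $S\triangle Z$, and negate the rewards of the arms in $Z$. This shifts the value of every feasible set by $-\mu(Z)$. It preserves symmetric differences and the oracle. We may therefore assume that $Z=\emptyset$.

**Records.** Each arm has a *record* $\hat\mu_{a,0},\ldots,\hat\mu_{a,J_a}$ of empirical means, computed from disjoint batches of samples. In the analysis, all records are drawn in advance. The algorithm pays for an entry when it first reads it. An empirical mean of $m$ samples errs by more than $u$ with probability at most $2\exp(-mu^2/2)$.

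### 4.2 Algorithm

For Theorem 1.3, set
$$\eta=\delta/4,\qquad\varepsilon_i=\varepsilon/2^{i+2},\qquad\kappa_{a,i}=2^i\ln(3t_a).$$
Let $J_a$ be the least $i\ge0$ with $2\kappa_{a,i}\ge\ln n$. Entry $\hat\mu_{a,i}$ uses $\lceil2\varepsilon_i^{-2}(\ln(2/\eta)+2\kappa_{a,i})\rceil$ samples, so
$$\Pr\big[|\hat\mu_{a,i}-\mu_a|>\varepsilon_i\big]\le\eta\exp(-2\kappa_{a,i}).\tag{5}$$
For $1\le i\le J_a$, *test* $(a,i)$ passes if $|\hat\mu_{a,i}-\hat\mu_{a,i-1}|\le3\varepsilon_i$. Its *index* is $\kappa_{a,i}$, which is less than $\ln n$.

> **Algorithm 1: Test-and-Discard**
> 1. Read $y_a=\hat\mu_{a,0}$ for every arm.
> 2. Let $S$ maximize $y(S)$ among the feasible sets that contain no discarded arm. If there is none, return any feasible set.
> 3. Run the tests $(a,i)$ with $a\in S$ in nondecreasing order of index. At the first failure, discard the arm concerned and go to Step 2.
> 4. Return $S$.

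Step 2 is one oracle call, with sufficiently negative weights on the discarded arms. We call one execution of Steps 2 and 3 a *round*. There are at most $n+1$ rounds.

### 4.3 Observations

An arm is *stable* if its record passes all its tests, whether or not they are run. Let $D$ be the set of unstable arms.

**Observation 4.1.** *A test of index $\kappa$ fails with probability at most $2\eta\exp(-\kappa)$. Also, $\Pr[a\in D]\le\eta/t_a$. A stable arm satisfies $|\hat\mu_{a,0}-\hat\mu_{a,J_a}|\le3\varepsilon/4$.*

*Proof.* Since $3\varepsilon_i=\varepsilon_i+\varepsilon_{i-1}$, a test fails only if one of its two entries is inaccurate in the sense of (5). This gives the first claim, and also $\Pr[a\in D]\le\eta\sum_{i\ge0}(3t_a)^{-2^{i+1}}\le\eta/t_a$. The last claim is the triangle inequality. ∎

**Observation 4.2.** *In any round, the tests of index at most $\kappa$ cost at most*
$$c(\kappa)=C\varepsilon^{-2}\kappa^3\exp(\kappa/2)\ln\delta^{-1}$$
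*samples in total, where $C$ is a universal constant.*

*Proof.* An arm with such a test has $t_a\le\exp(\kappa/2)$. Since $\sum_{a\in S}1/t_a\le1$, the set $S$ contains at most $\exp(\kappa/2)$ such arms. As $2^i\le\kappa_{a,i}$, entry $\hat\mu_{a,i}$ costs $O(\varepsilon^{-2}\kappa_{a,i}^3\ln\delta^{-1})$ samples. For each arm, these bounds form a geometric series. ∎

### 4.4 Correctness

The vector $y$ is typically inaccurate on many arms. We show that the output is nevertheless optimal for a vector that is accurate on all of them.

**Lemma 4.1.** *With probability at least $1-3\eta$, the output maximizes $\nu(S)$ over $\mathcal F$ for some $\nu$ with $\|\nu-\mu\|_\infty\le\varepsilon$.*

*Proof.* Give every arm a *virtual record*. For a stable arm, this is its actual record. For an unstable arm, it is a fresh draw from the distribution of its record conditioned on stability. Let $\nu_a$ be the first entry of the virtual record.

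The virtual record has the same conditional distribution whether or not the arm is stable. Since the arms are independent, $\nu$ is independent of $D$.

Each arm is stable with probability at least $1/2$. By (5) and the choice of $J_a$, the last virtual entry of an arm errs by more than $\varepsilon/4$ with probability at most $2\eta/n$. Virtual records pass all tests, so Observation 4.1 gives $\|\nu-\mu\|_\infty\le\varepsilon$ with probability at least $1-2\eta$.

Let $S^\nu$ maximize $\nu$ over $\mathcal F$, with ties broken by a fixed rule. By independence,
$$\Pr[S^\nu\cap D\ne\emptyset\mid\nu]\le\sum_{a\in S^\nu}\eta/t_a\le\eta.$$
Suppose that $S^\nu$ avoids $D$. Only unstable arms are discarded, so $S^\nu$ is a candidate in every round. The algorithm thus ends in Step 4 with a set $S$ that avoids $D$ and has $y(S)\ge y(S^\nu)$. Since $y$ and $\nu$ agree outside $D$, we get $\nu(S)\ge\nu(S^\nu)$. ∎

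### 4.5 Sample Complexity

*Proof of Theorem 1.3.* Step 1 costs $O(\varepsilon^{-2}\sum_a\ln(t_a/\delta))$ samples. The last round costs at most $c(\ln n)=O(n\varepsilon^{-2}\ln\delta^{-1})$.

Every other round ends with a failed test, and each test ends at most one round. By Observations 4.1 and 4.2, the expected total cost of these rounds is at most
$$\sum_a\sum_{i\ge1}2\eta\exp(-\kappa_{a,i})\,c(\kappa_{a,i})=O(\eta n\varepsilon^{-2}\ln\delta^{-1}).$$
Here we used that $\kappa^3\exp(-\kappa/2)$ has a bounded sum along any doubling sequence.

By Markov's inequality, these rounds cost $O(n\varepsilon^{-2}\ln\delta^{-1})$ samples with probability at least $1-\eta$. We stop the algorithm, with an arbitrary output, if it would exceed the resulting total bound. The conclusion of Lemma 4.1 still holds with probability at least $1-4\eta=1-\delta$. It implies that for every feasible $S'$,
$$\mu(S')-\mu(S)\le\nu(S')-\nu(S)+\varepsilon|S\triangle S'|\le\varepsilon|S\triangle S'|.\qquad∎$$

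**Remark 4.1 (Nonlinear objectives).** Let $Z=\emptyset$, and let $f(S,\mu)$ be any measurable objective that depends only on $S$ and the means of its arms. Maximize $f(S,y)$ in Step 2. The proof of Lemma 4.1 is unchanged. With the same sample bound and confidence, the output maximizes $f(\cdot,\nu)$ for some $\nu$ with $\|\nu-\mu\|_\infty\le\varepsilon$.

### 4.6 Additive Error

Under the second criterion, even an optimal set may contain many poorly estimated arms. We therefore correct estimates instead of discarding arms. It suffices to find an $O(R)$-good set, since $R$ and $b$ can be divided by a constant. Define
$$\theta=\frac{\ln(2/\delta)}R,\qquad m_a=\lceil b_a^{-2}+\theta/b_a\rceil,\qquad T_0=\sum_am_a=O(T),\qquad p^*=T_0/R.$$
Entry $\hat\mu_{a,i}$ now uses $8^im_a$ samples and has *tolerance* $b_{a,i}=2^{-i}b_a$. Its *price* $p_{a,i}=16^im_a/b_a$ is its cost divided by its tolerance. Let $J_a$ be the least $i\ge0$ with $p_{a,i+1}>p^*$.

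> **Algorithm 2: Test-and-Refine**
> 1. Read $\hat\mu_{a,0}$ for every arm.
> 2. Let $y_a$ be the last entry read for arm $a$, and let $S$ maximize $y(S)$ over $\mathcal F$. Set $\sigma=0$.
> 3. Read the unread entries $\hat\mu_{a,i}$ with $a\in S$ and $i\le J_a$ in nondecreasing order of price. After each one, add $p_{a,i}(\hat\mu_{a,i-1}-\hat\mu_{a,i}-4b_{a,i})$ to $\sigma$. As soon as $\sigma>0$, abort the round and go to Step 2.
> 4. Return $S$.

The *excess* of an entry is $g_{a,i}=\max(0,|\hat\mu_{a,i}-\mu_a|-b_{a,i})$. A round is aborted only when the excess it has uncovered pays for its samples. The following bound is proved in Appendix D.

**Lemma 4.2.** *For fixed weights $c_{a,i}\in[0,1]$, with probability at least $1-\delta/2$,*
$$\sum_{a,i}c_{a,i}g_{a,i}\le R+2\sum_{a,i}c_{a,i}b_a\exp(-2^{i-1}).$$

*Proof of Theorem 1.4.* Let $S^*$ be an optimal set. We apply Lemma 4.2 twice. The weights $\mathbf 1[a\in S^*]$ give
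$$\sum_{a\in S^*}\sum_ig_{a,i}\le4R.\tag{6}$$
The weights $c_{a,i}=\min(1,p_{a,i+1}/p^*)$ give
$$\sum_{a,i}c_{a,i}g_{a,i}\le R+\frac{2T_0}{p^*}\sum_{i\ge0}16^{i+1}\exp(-2^{i-1})=C_1R,\tag{7}$$
where $C_1$ is a universal constant. Both inequalities hold with probability at least $1-\delta$, and we assume them below.

**Samples.** Step 1 costs $T_0$. Step 3 costs $\sum p_{a,i}b_{a,i}$, summed over the entries it reads. Their prices are at most $p^*$ and their tolerances total at most $b(S)\le R$. So the last round costs at most $T_0$.

For the aborted rounds, note that
$$\hat\mu_{a,i-1}-\hat\mu_{a,i}-4b_{a,i}\le g_{a,i-1}+g_{a,i}-b_{a,i}.$$
Hence $\sigma>0$ implies that the round costs less than $\sum p_{a,i}(g_{a,i-1}+g_{a,i})$. Each entry is read at most once, and $p_{a,i}=p^*c_{a,i-1}\le p^*c_{a,i}$ for $1\le i\le J_a$. By (7), the aborted rounds cost at most $2p^*C_1R=2C_1T_0$ in total. We may thus cap the algorithm at $(2+2C_1)T_0$ samples.

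Each aborted round reads a new entry. Since $b_a\le R$, we have $16^{J_a}\le T_0$. There are therefore $O(n\ln T)$ oracle calls.

**Error.** Let $S$ and $y$ be as in Step 2 of the last round. In this round all partial sums $\sigma$ are nonpositive, and the reciprocal prices are nonincreasing. Summation by parts gives $\sum(\hat\mu_{a,i-1}-\hat\mu_{a,i}-4b_{a,i})\le0$, summed over the entries read in the round. Telescoping for each arm, and then using $c_{a,J_a}=1$ in (7), we obtain
$$y(S)\le\sum_{a\in S}\hat\mu_{a,J_a}+4R\le\mu(S)+5R+\sum_ag_{a,J_a}\le\mu(S)+(5+C_1)R.$$
On the other hand, (6) gives $y(S)\ge y(S^*)\ge\mu(S^*)-5R$. So $S$ is $(10+C_1)R$-good. ∎

**Remark 4.2 (Restricted and approximate oracles).** If the means lie in a known interval, both algorithms may project every entry onto it, since this only reduces errors. An oracle for shortest paths with nonnegative lengths is therefore enough.

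For $Z=\emptyset$, Algorithm 2 also works with an $\alpha$-approximation oracle, where $0<\alpha\le1$. The last step of the proof becomes $y(S)\ge\alpha y(S^*)$. After rescaling, the guarantee is $\mu(S)\ge\alpha\mu(S^*)-R$.

Theorem 1.5 is derived in Appendix D.

## Organization of the Appendix

Appendix A evaluates the bounds on specific families. Appendices B, C and D contain the proofs deferred from Sections 2, 3 and 4.

## A Specific Instances

**Rank does not determine the complexity.** Join two vertices by $m\ge2$ parallel edges and by a path of $m+1$ edges, and let $\mathcal F$ be the set of spanning trees. Then $n=2m+1$ and $k=m+1$. The parallel edges have load $1/m$ and the path edges have load $m/(m+1)$. So $v_a=\Theta(1/n)$ for all arms.

For constant $\delta\le1/128$ and $R\le1$, the two sample complexities are $\Theta(n\varepsilon^{-2})$ and $\Theta(nR^{-2})$. For the uniform matroid with the same $n$ and $k$, they are $\Theta(n\varepsilon^{-2}\ln n)$ and $\Theta(n^3R^{-2})$.

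**Paths and perfect matchings.** Take $k$ bundles of $n/k\ge2$ parallel edges each. Choosing one edge from each bundle gives an $s$–$t$ path if the bundles are placed in series, and a perfect matching if they are disjoint. In both cases $\mathcal F$ is the set of bases of a partition matroid with $v_a=k/n$. Theorem 1.1 then shows that neither bound in Theorem 1.5(1) can be improved for these classes.

## B Missing Proof in Section 2

*Proof of Lemma 2.2.* Since $M$ is loopless, $\rho_1>0$. If $\rho_{j+1}\le\rho_j$, then $G_j\cup G_{j+1}$ would be a larger minimizer at step $j$. So the $\rho_j$ are increasing. By definition, $\rho_j|G_j|$ is the rank of $N_j$, and every $W\subseteq G_j$ has rank at least $\rho_j|W|$ in $N_j$. This proves part 1 and shows that $r(G_{\le j})=x(G_{\le j})$.

For every $W\subseteq E$, submodularity gives
$$x(W)\le\sum_jr_{N_j}(W\cap G_j)\le\sum_j\big(r(W\cap G_{\le j})-r(W\cap G_{<j})\big)=r(W).$$
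For a layered $W$ the second expression equals $|W|$, so $W$ is independent. Since also $x(E)=r(E)$, the vector $x$ satisfies Edmonds' description of the convex hull of the bases [Edm70]. This proves part 2.

Part 3 follows by summation by parts from $|I\cap G_{\le j}|\le x(G_{\le j})$.

For part 4, apply part 3 with $\phi(u)=1-u$. It gives $\langle x,y\rangle\ge\langle x,x\rangle$ for every $y$ in the base polytope. Hence $x$ is the unique point of that polytope of minimum Euclidean norm. The map $y\mapsto\mathbf 1-y$ sends the polytope onto that of the dual, and changes all squared norms by the same constant. So the dual has loads $\mathbf 1-x$. ∎

## C Missing Proof in Section 3

*Proof of Lemma 3.2.* Let $S_0$ be any basis, or the empty set in the case of a matchoid. For every arm $a$ there is a feasible $S_a$ with $a\in S_a\triangle S_0$ and $|S_a\triangle S_0|\le2$.

Give mean $2\varepsilon$ to the arms of $S_0$ and $-2\varepsilon$ to the others. Then $S_0$ is the only $\varepsilon$-optimal set. If $\mu_a$ is multiplied by $-3$, then $S_a$ exceeds $S_0$ by at least $4\varepsilon$, and $S_0$ is no longer $\varepsilon$-optimal. Lemma 2.1, applied to the event $B=S_0$, gives
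$$128\varepsilon^2\,\mathrm E[\tau_a]\ge d(1-\delta,\delta)\ge\tfrac14\ln\delta^{-1}.$$
Summing over $a$ proves the first claim.

For the second, give mean $2R$ to the arms of the basis $S_0$ and $0$ to the others. Then $S_0$ is the only $R$-good basis. It ceases to be $R$-good if one mean outside it is raised to $4R$, or one mean inside it is lowered to $-2R$. The probability of returning $S_0$ without sampling $a$ does not depend on $\mu_a$, so it is at most $\delta$. Hence each arm is sampled with probability at least $1-2\delta\ge1/2$. ∎

## D Missing Proofs in Section 4

*Proof of Lemma 4.2.* Let $m=8^im_a$ and $b=b_{a,i}$. Then $mb^2\ge2^i$ and $mb\ge\theta+1/b_a$. For $u\ge0$,
$$\Pr[g_{a,i}>u]\le2\exp(-m(b+u)^2/2)\le2\exp(-2^{i-1})\exp(-(\theta+1/b_a)u).$$
For $0\le s\le\theta$, it follows that
$$\mathrm E\exp(sg_{a,i})=1+\int_0^\infty s\exp(su)\Pr[g_{a,i}>u]\,du\le\exp\big(2sb_a\exp(-2^{i-1})\big).$$
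The excesses are independent. Take $s=\theta c_{a,i}$ and apply Markov's inequality to $\exp(\theta\sum c_{a,i}g_{a,i})$. The failure probability is at most $\exp(-\theta R)=\delta/2$. ∎

*Proof of Theorem 1.5.*

**Part 1.** Apply Theorems 1.3 and 1.4 with $Z=\emptyset$, $t_a=k$ and $b_a=\varepsilon$.

**Part 2.** Let $Z=\{a:x_a>1/2\}$, let $S$ be a basis, and let $\phi\ge0$ be nonincreasing. Apply Lemma 2.2(3) to $S$ with the function $\phi(u)\mathbf 1[u\le\frac12]$, and to $E\setminus S$ in the dual with $\phi(u)\mathbf 1[u<\frac12]$. Adding the two inequalities gives
$$\sum_{a\in S\triangle Z}\phi(v_a)\le\sum_av_a\phi(v_a).$$
With $\phi(u)=1/u$, this shows that Theorem 1.3 applies with $t_a=nv_a$. With $\phi(u)=u^{-1/3}$ and $\phi(u)=u^{-1/2}$, it shows that Theorem 1.4 applies with
$$b_a=\frac R2\Big(\frac{v_a^{-1/3}}V+\frac{v_a^{-1/2}}U\Big).$$
For this choice, $\sum_ab_a^{-2}\le4V^3/R^2$ and $\sum_ab_a^{-1}\le2U^2/R$.

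**Part 3.** By Lemma 2.2(3), every feasible $S$ satisfies $\sum_{a\in S}1/z_a\le\sum_i|E_i|\le qn$. Theorem 1.3 therefore applies with $Z=\emptyset$ and $t_a=qnz_a$, and matches Theorem 1.2 for constant $q$.

**Part 4.** For the upper bound, apply Theorem 1.4 with $b_a=\varepsilon k/k'$. Take $Z=\emptyset$ if $k\le n/2$, and $Z=E$ otherwise. For the lower bound, apply Theorem 1.1(2) to the uniform matroid, which has $v_a=k'/n$, $V^3=nk'^2$ and $U^2=nk'$. ∎
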